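# Logit Adjustment without Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc logit adjustment minimises the balanced error when a network outputs the true class-probabilities. We ask what can be guaranteed for an arbitrary network with fixed-point logits, on arbitrary data with $L$ classes. Our benchmark is the balanced error $\mathrm{OPT}$ of the best per-class offsets. We give a polynomial-time procedure with expected balanced error at most $(2+\varepsilon)\mathrm{OPT}+\delta$. For fixed $\varepsilon$, $\delta$ and logit precision, it needs only *polylogarithmically many holdout examples per class*. With a larger sample, polynomial in $L$ for each fixed accuracy, a second procedure recalibrates the network once. Ordinary logit adjustment is then near-optimal *simultaneously for all test priors* bounded by a constant multiple of the uniform one. Neither procedure outputs offsets for the original logits: assuming the Unique Games Conjecture, no efficient method that does so has a constant ratio. Assuming the hardness of noisy 3-XOR, no efficient method of any form beats the ratio $8/7$ with $L^{1/2-\eta}$ examples per class, although exhaustive search attains ratio $1$ with logarithmically many.

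## 1 Introduction

In a long-tailed classification problem, most labels have few examples, and a network trained in the usual way favours the frequent ones. Menon et al. (2020) showed that a simple correction is often effective: subtract $\tau\log\pi_y$ from the logit of each label $y$, where $\pi$ is the training prior. If the softmax of the logits equals $\mathbb P(y\mid x)$, the choice $\tau=1$ minimises the balanced error.

As those authors note, networks are seldom calibrated (Guo et al., 2017). They suggest calibrating first, or tuning $\tau$. This leaves open whether any efficient correction is reliable for a network about which nothing is assumed. The question is hardest in the long-tail setting itself. There are $L$ offsets to choose, they interact through an argmax, and each class supplies little data.

In this paper, we study this question for arbitrary distributions, assuming only that the logits are $\beta$-bit fixed-point numbers. Our contributions are as follows (see also Table 1).

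(i) We give a polynomial-time correction whose expected balanced error is at most $(2+\varepsilon)\mathrm{OPT}+\delta$, using $\tilde O((\beta+\log L)^3/(\varepsilon\delta))$ holdout examples per class (§4.1).

(ii) We give a recalibration after which logit adjustment with $\tau=1$ nearly matches the best offsets for all bounded test priors at once. For fixed $\beta$ and $\varepsilon$, it uses $L^{O(1/\sqrt\varepsilon)}\mathrm{poly}(1/\delta)$ examples and time (§5).

(iii) Under standard complexity hypotheses, we show that efficient methods must go beyond offsets (§3). We also show that they cannot have both the sample size of (i) and a ratio close to $1$ (§4.2).

| Method | Examples per class | Ratio to OPT | Efficient? | Reference |
|---|---|---|---|---|
| Offsets $-\tau\log\pi_y$ | – | unbounded | ✓ | Menon et al. (2020) |
| Exhaustive search | $O(\log L)$ | $1$ | ✗ | §3 |
| Pairwise adjustment | $O(\log^3L)$ | $2+\varepsilon$ | ✓ | Theorem 2 |
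| Recalibrated logit adjustment | $L^{O(1/\sqrt\varepsilon)}$ | $1+\varepsilon$ | ✓ | Theorem 4 |
| Any method returning offsets | any | no constant* | ✓ | Theorem 1 |
| Any method | $L^{1/2-\eta}$ | at least $8/7$* | ✓ | Theorem 3 |

**Table 1:** Post-hoc corrections of an arbitrary network. The precision, $\varepsilon$ and the additive error are held fixed. Starred entries rest on complexity hypotheses.

## 2 Problem setup and related work

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$, with $L\ge2$. Under the balanced distribution $\mathbb P^{\rm bal}$, the label $y$ is uniform and $x\sim\mathbb P(x\mid y)$. For a classifier $h$ and weights $w\in[0,1]^L$, put

$$\mathrm{Err}_w(h)=\frac1L\sum_{y}w_y\,\mathbb P(h(x)\ne y\mid y).$$

The balanced error is $\mathrm{BER}=\mathrm{Err}_{\mathbf 1}$. We write $[\![\cdot]\!]$ for an indicator, and break ties in favour of the smaller label.

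We are given a trained scorer with fixed-point logits. After rescaling, it is a map

$$f\colon\mathcal X\to\{0,1,\dots,m\}^L,\qquad m\ge1. \tag{1}$$

Offsets $b\in\mathbb R^L$ define the rule $h_b(x)=\operatorname{argmax}_y\,(f_y(x)+b_y)$. Our benchmarks are

$$\mathrm{OPT}_w=\min_b\mathrm{Err}_w(h_b),\qquad \mathrm{OPT}=\mathrm{OPT}_{\mathbf 1}.$$

This family contains post-hoc logit adjustment for every $\tau$, every temperature and every estimate of the prior. The learner receives a holdout sample that is independent of $f$. A method is *efficient* if both training and prediction take polynomial time. Expectations cover the sample and the method's own randomness.

**Post-hoc correction.** Besides logit adjustment, common corrections include weight normalisation (Kang et al., 2020) and vector scaling (Guo et al., 2017). Bourke et al. (2008) showed that optimally re-weighting the scores of a multiclass classifier is NP-hard. Wang et al. (2026) study corrections that depend on pairs of labels, and find them useful in practice. Cortes et al. (2025) prove consistency bounds for logit adjusted losses over complete hypothesis sets, and show that consistency can fail over bounded ones.

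**Competing with a ranking.** Suppose the logits only mark which labels are available. Offsets then act as a ranking, and we obtain the *sleeping experts* problem with one correct action. Emamjomeh-Zadeh et al. (2021) gave an efficient algorithm for it, with ratio $O(\log L)$ and $O(L^2)$ additional mistakes. Building on Kanade and Steinke (2014), they showed that ratio $1$ in fully polynomial time would yield an efficient learner for DNF formulae. When only two labels are available at a time, Hazan et al. (2012) obtain ratio $1$ with a near-optimal regret bound. These are the closest results to ours. Pairwise tournaments have also been used to learn linear classifiers under Gaussian marginals (Diakonikolas et al., 2026).

**Recalibration.** A predictor that is near-optimal for many losses at once is called an *omnipredictor* (Gopalan et al., 2022). General multiclass constructions either have cost exponential in $L$ (Hu et al., 2026), or call a learning oracle (Farina and Perdomo, 2026). Decision calibration (Zhao et al., 2021) has polynomial sample complexity, but auditing it is as hard as agnostically learning halfspaces (Gopalan et al., 2024). The latter work achieves a smooth notion of calibration in time $L^{O(1/\varepsilon)}$.

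**Limitations of existing approaches.** Tuning $\tau$ has no guarantee relative to $\mathrm{OPT}$. For example, under a uniform prior it does nothing, however biased the network is. The tournament of Emamjomeh-Zadeh et al. learns each pair of labels separately, so its bound is informative only with about $L$ examples per class. Smooth calibration does not by itself control a hard argmax.

## 3 Logit adjustment without calibration: a computational view

Statistically, finding good offsets is easy. There are at most $(L(m+2))^L$ distinct rules $h_b$ (Lemma 5). By Hoeffding's inequality and a union bound, minimising the empirical balanced error on $n$ examples per class gives expected error

$$\mathrm{OPT}+O\big(\sqrt{\log(Lm)/n}\big).$$

Computationally, even a crude approximation is out of reach.

**Theorem 1.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For any constants $C\ge1$ and $\delta<1$, no efficient method returns offsets $b$ with $\mathbb E\,\mathrm{BER}(h_b)\le C\cdot\mathrm{OPT}+\delta$ on all distributions. This holds even if $m=L$ and the distribution is given explicitly.*

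This is a direct consequence of a theorem of Svensson (2013). It applies however the offsets are chosen, whether by a formula, by a surrogate loss, or by matching marginals.

We must therefore use the logits in some other way, and we consider two options:

(i) let the correction depend on the *pair* of labels being compared;

(ii) replace the logits by new probabilities, and apply logit adjustment to those.

## 4 Pairwise post-hoc adjustment

Menon et al. use pairwise margins in their training loss. We use pairwise corrections at prediction time. The difficulty is that there are about $L^2$ pairs, while the whole sample has size $\tilde O(L)$. Most pairs may never be seen in competition.

### 4.1 The pairwise adjustment procedure

We let the pairs share information through the Fourier expansion of the sign function. At frequency $\omega$, the comparison of $y$ with $y'$ involves the factor $e^{i\omega b_y}e^{-i\omega b_{y'}}$. As $y$ and $y'$ vary, these factors form a positive semidefinite matrix of rank one. Such matrices can be learned from nearly linearly many observations.

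Fix features $\psi_{jy}(x)\in\mathbb C^D$ of norm at most $1$, for $j\in[J]$ and $y\in[L]$. Let $\phi_{jy}=e_y\otimes\psi_{jy}\in\mathbb C^{LD}$. For $y\neq y'$, define the Hermitian block-diagonal matrix

$$A_{yy'}(x)=\bigoplus_{j=1}^J\frac1{2i}\big(\phi_{jy'}(x)\phi_{jy}(x)^*-\phi_{jy}(x)\phi_{jy'}(x)^*\big).$$

The procedure keeps a Hermitian matrix $H$, initially zero. We say that $y$ *beats* $y'$ at $x$ if $\operatorname{tr}(A_{yy'}(x)e^H)>0$. Since $A_{y'y}=-A_{yy'}$, at most one label beats all the others. We predict that label, or label $1$ if there is none.

On a holdout example $(x,y)$, if $y$ fails to beat some $y'$, we pick one such $y'$ and update

$$H\leftarrow H+\eta A_{yy'}(x)-\eta^2A_{yy'}(x)^2. \tag{2}$$

We present the examples by drawing labels uniformly, and return the classifier held at a uniformly random step.

To compete with offsets, we take $D=1$ and $\psi_{jy}(x)=e^{-i\omega_jLf_y(x)}$, for a small set of random frequencies $\omega_j$. The comparison of $y$ with $y'$ is then a function of $f_y(x)-f_{y'}(x)$. Appendix A.3 specifies the frequencies and the step size $\eta$.

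**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $n\ge1$. Let $\theta_n$ be the fraction of classes with fewer than $n$ holdout examples. For every distribution and every scorer (1), pairwise adjustment runs in time $\mathrm{poly}(L,n,\log m,1/\varepsilon)$ and returns $\hat h$ with*

$$\mathbb E\,\mathrm{BER}(\hat h)\le(2+\varepsilon)\,\mathrm{OPT}+\theta_n+O\!\left(\frac{\log^3(Lmn/\varepsilon)}{\varepsilon n}\right).$$

*With different features, $\mathrm{OPT}$ may be replaced by the least balanced error of any rule $\operatorname{argmax}_y g_y(f_y(x))$, for arbitrary functions $g_y$. The last term is then multiplied by $m+1$, and the running time is also polynomial in $m$.*

The second statement covers weight normalisation, vector scaling and per-class isotonic regression, all at once.

### 4.2 Comparison to existing techniques, and to the best possible

The mistake bound behind Theorem 2 holds for arbitrary sequences. For sleeping experts with one correct action, set $f_y=L$ on the available actions and $f_y=0$ elsewhere. If the best ranking makes $M^*$ mistakes, Lemmas 6 and 7 give at most

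$$(2+\varepsilon)M^*+O\big(L\log^3(L/\varepsilon)/\varepsilon\big)$$

mistakes, with high probability over the frequencies. This improves both terms of the bound $O(\log L)M^*+O(L^2)$ of Emamjomeh-Zadeh et al. (2021).

The update (2) is matrix exponentiated gradient (Tsuda et al., 2005), with a second-order correction as in Steinhardt and Liang (2014). The idea of learning rankings by matrix multiplicative weights is due to Hazan et al. (2012). Theorem 2 handles any number of competing labels, and numerical logits at a cost polynomial in their bit-length.

We next show that a ratio bounded away from $1$ is unavoidable with few examples. We use a standard hypothesis (see Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015).

**Noisy $k$-XOR hypothesis.** An *item* consists of a uniformly random ordered tuple of $k$ literals on distinct variables out of $V$, together with a bit. In the null model, the bit is uniform. In the planted model, it is the parity of the number of true literals under a hidden uniform assignment, flipped with probability $\zeta$. The hypothesis states that for all fixed $\zeta,\eta>0$, no polynomial-time algorithm distinguishes the models with constant advantage from $V^{k/2-\eta}$ independent items.

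**Theorem 3.** *Fix $k\ge3$, $\eta\in(0,1/2)$ and*

$$1\le\lambda<c_k:=\frac{k-1}{k-1-2^{1-k}}.$$

*Under the noisy $k$-XOR hypothesis, no efficient method with at most $L^{k/2-1-\eta}$ examples per class guarantees $\mathbb E\,\mathrm{BER}(\hat h)\le\lambda\,\mathrm{OPT}+o(1)$ as $L\to\infty$. This holds for $m=2k$, whatever the form of $\hat h$.*

Here $c_3=8/7$. Thus, under the hypothesis, the best efficient ratio lies in $[8/7,2]$ whenever the number of examples per class is between $\log^4L$ and $L^{1/2-\eta}$, with $m$ polynomial in $L$ and at least $6$. Exhaustive search attains ratio $1$ throughout this range. The reduction follows the approach of Daniely et al. (2013) to sparse halfspaces.

## 5 Recalibrated logit adjustment

Logit adjustment is attractive partly because one model serves every test prior: a new prior only changes the offsets. We now show that, given more data, this property can be restored for an arbitrary network.

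### 5.1 The recalibration procedure

Draw $N$ examples $(x_t,y_t)$ from $\mathbb P^{\rm bal}$. Start from any function $q_1$ of the logits with values in the simplex $\Delta_L$, such as the softmax of the adjusted logits. For $t=1,\dots,N$, set

$$q_{t+1}(x)=\Pi\big(q_t(x)+N^{-1/2}G_t(x)\big),\qquad G_{t,y}(x)=\big([\![y_t=y]\!]-q_{t,y}(x_t)\big)\,k_{t,y}(x_t,x). \tag{3}$$

Here $\Pi$ is Euclidean projection onto $\Delta_L$. The kernel $k_{t,y}$, defined in Appendix A.5, compares two inputs through their logits and their current probabilities.

Pick $t\in[N]$ uniformly, and let $p$ be $q_t$ with each coordinate rounded down to a multiple of $1/(LN)$. For weights $w$, predict by logit adjustment:

$$\hat h_w(x)=\operatorname{argmax}_y\,w_yp_y(x)=\operatorname{argmax}_y\,\big(\log p_y(x)+\log w_y\big). \tag{4}$$

**Theorem 4.** *The procedure runs in time $\mathrm{poly}(N,L,\log m)$. For every distribution, every scorer (1) and every integer $d\ge2$, there is a random variable $\xi_d\ge0$ such that*

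$$\mathrm{Err}_w(\hat h_w)\le\mathrm{OPT}_w+\frac4{d^2}\,\mathrm{OPT}+\xi_d\qquad\text{simultaneously for all }w\in[0,1]^L,$$

*and $\mathbb E\,\xi_d\le\big(CL\log(LmN)\big)^{3d}N^{-1/4}$ for an absolute constant $C$. In particular, for $\varepsilon,\delta\in(0,1]$, a sample of size $N=(L\log(2m)/\varepsilon)^{O(1/\sqrt\varepsilon)}\delta^{-8}$ gives*

$$\mathbb E\sup_w\big[\mathrm{Err}_w(\hat h_w)-\mathrm{OPT}_w\big]\le\varepsilon\,\mathrm{OPT}+\delta .$$

The procedure depends on neither $w$ nor $d$. A test prior $\nu$ with $\max_y\nu_y\le\sigma/L$ corresponds to $w=L\nu/\sigma$. So, in expectation, the worst excess error over all such priors is at most $\sigma(\varepsilon\,\mathrm{OPT}+\delta)$. The benchmark may use different offsets for each prior.

### 5.2 Comparison to existing recalibration techniques

The usual route to omniprediction makes the true labels indistinguishable from labels drawn from $p$ (Gopalan et al., 2023). The tests include the competitor's decisions and the learner's own. For us, both are hard argmax rules over $L$ labels.

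We need only *one-sided* approximations of these tests. We bound the event that a competitor predicts $y$ from above, and the event that (4) predicts $y$ from below. Both bounds are polynomials in the predicted mass of the labels ranked above $y$. Because this mass totals at most $1$, the degree does not depend on $L$.

Testing a label against rivals drawn from one's own distribution resembles the stable lotteries of Cheng et al. (2020). The update (3) is a stochastic form of multicalibration (Hébert-Johnson et al., 2018). Its kernel is built on that of Shalev-Shwartz et al. (2011), as are the auditors of Gopalan et al. (2024).

### 5.3 Discussion and extensions

Theorem 4 controls the whole vector of per-class errors, which we denote by $e(h)$. For every $b$, some random mixture $\bar h$ of the rules (4) satisfies

$$\frac1L\sum_y\big(e_y(\bar h)-e_y(h_b)\big)_+\le\frac4{d^2}\,\mathrm{OPT}+\xi_d .$$

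Indeed, the left side equals $\max_w[\mathrm{Err}_w(\bar h)-\mathrm{Err}_w(h_b)]$. There are finitely many rules (4), so the minimax theorem applies. Thus every trade-off between head and tail classes that offsets can reach is approximately available after recalibration.

Three questions remain open. First, we do not locate the best few-sample ratio within $[8/7,2]$. Second, under the XOR hypotheses, Theorem 3 shows that ratio $1+\varepsilon$ requires $L^{\Omega(\log(1/\varepsilon))}$ examples, while Theorem 4 uses $L^{O(1/\sqrt\varepsilon)}$. Third, our guarantee for test priors degrades linearly in $\sigma$. We have not optimised constants, and we make no empirical claims.

## A Proofs of results in body

### A.1 Integer offsets

**Lemma 5.** *For each $b$, there are integers $\beta_y\in[0,L(m+2))$ with the following property. For every $x$, the numbers $F_y(x)=Lf_y(x)+\beta_y$ are distinct integers in $[0,L(2m+2))$, and $h_b(x)=\operatorname{argmax}_yF_y(x)$.*

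*Proof.* Translate $b$ so that $\max_yb_y=m+1$, and raise every negative offset to $0$. The affected labels score at most $m$ before and after this change, so they never win.

Sort the labels by increasing fractional part of $b_y$, and by decreasing index among equal fractional parts. Let $o_y\in\{0,\dots,L-1\}$ be the position of $y$. Set $\beta_y=L\lfloor b_y\rfloor+o_y$. Then $F$ orders the labels first by the integer part of $f_y+b_y$, then by its fractional part, and finally by the tie-breaking rule. ∎

### A.2 Proof of Theorem 1

Let $\mathrm{fvs}(G)$ be the least number of vertices whose removal makes a directed graph $G$ acyclic. Svensson (2013) proves the following under the Unique Games Conjecture. For every $\eta>0$, it is NP-hard to distinguish $\mathrm{fvs}(G)\le\eta L$ from $\mathrm{fvs}(G)\ge(1-\eta)L$, where $L$ is the number of vertices. Deleting vertices with loops preserves such a gap, so we assume there are none.

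Give class $v$ a single instance $x_v$. Set $f_y(x_v)=L$ if $y=v$ or $v\to y$ is an arc, and $f_y(x_v)=0$ otherwise.

If $h_b(x_v)=v$, then $v$ precedes all its out-neighbours when labels are sorted by decreasing offset. Hence the correctly classified vertices induce an acyclic graph.

Conversely, let $S$ induce an acyclic graph. Give its vertices distinct offsets in $[L]$ that decrease along arcs, and give all other vertices offset $0$. Then every $v\in S$ is classified correctly. Therefore $\mathrm{OPT}=\mathrm{fvs}(G)/L$.

Choose $\eta$ with $C\eta+\delta<1-\eta$. In the first case of the gap problem, Markov's inequality shows that the method returns offsets of error below $1-\eta$ with constant probability. In the second case, no such offsets exist. The error can be computed exactly, so this decides the gap problem. ∎

### A.3 Proof of Theorem 2

Put $\gamma=\varepsilon/6$. For vectors $u_1,\dots,u_J\in\mathbb C^{LD}$, define

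$$z_{jy}(x)=\phi_{jy}(x)^*u_j,\qquad t_{yy'}(x)=\sum_j\operatorname{Im}\big(z_{jy}(x)\overline{z_{jy'}(x)}\big),\qquad R=\sum_j\|u_j\|^2 .$$

Call an example $(x,y)$ *good* if $t_{yy'}(x)\ge1-\gamma$ for all $y'\ne y$.

**Lemma 6.** *Let $\Lambda\ge1$ and $\eta=2\gamma/\Lambda$. Suppose that $\sum_j|z_{jy}(x)|^2\le\Lambda$ and $|t_{yy'}(x)|\le1+\gamma$ for all $x$ and $y\neq y'$. On any sequence with at most $M^*$ examples that are not good, the number of updates (2) is at most*

$$(2+\varepsilon)M^*+5R\Lambda\ln(JLD)/\varepsilon .$$

*Every mistake causes an update.*

*Proof.* If there is no update, the true label beats all others and is predicted. This gives the last claim.

Write $A=A_{yy'}(x)$. Since $\phi_{jy}\perp\phi_{jy'}$, block $j$ of $A^2$ is

$$\tfrac14\big(\|\phi_{jy}\|^2\phi_{jy'}\phi_{jy'}^*+\|\phi_{jy'}\|^2\phi_{jy}\phi_{jy}^*\big).$$

Hence $\|A\|\le1/2$. The matrix $X=\bigoplus_ju_ju_j^*$ is positive semidefinite, and

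$$\operatorname{tr}X=R,\qquad\operatorname{tr}(AX)=t_{yy'}(x),\qquad\operatorname{tr}(A^2X)\le\Lambda/2 .$$

We use the Golden–Thompson inequality $\operatorname{tr}e^{H+Z}\le\operatorname{tr}(e^He^Z)$ for Hermitian matrices, and the bound $e^{s-s^2}\le1+s$ for $|s|\le1/2$. At an update, they give

$$\operatorname{tr}e^{H+\eta A-\eta^2A^2}\le\operatorname{tr}\big(e^H(I+\eta A)\big)\le\operatorname{tr}e^H .$$

The last step holds because $y$ does not beat $y'$. Thus $\operatorname{tr}e^H\le JLD$ throughout, and so $\operatorname{tr}(HX)\le R\ln(JLD)$.

At an update, $t_{yy'}\ge1-\gamma$ if the example is good, and $t_{yy'}\ge(1-\gamma)-2$ otherwise. After $M$ updates,

$$\eta\big((1-\gamma)M-2M^*\big)-\eta^2\Lambda M/2\le R\ln(JLD).$$

That is, $(1-2\gamma)M\le2M^*+R\Lambda\ln(JLD)/(2\gamma)$. Finally, $2/(1-2\gamma)\le2+\varepsilon$ and $1-2\gamma\ge2/3$. ∎

We now choose the frequencies. Set

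$$\kappa=\lceil\log_2(L(2m+2))\rceil,\qquad\Lambda=2\kappa,\qquad J=\lceil32\kappa^2\gamma^{-2}\ln(2^{\kappa+1}n)\rceil .$$

Independently for each $j$, draw $\ell_j$ uniformly from $\{0,\dots,\kappa-1\}$. Then draw an integer $k_j$ uniformly from $[2^{\ell_j},2^{\ell_j+1})$, and set $\omega_j=\pi k_j/2^\kappa$.

**Lemma 7.** *With probability at least $1-1/n$, there are $\alpha_j\ge0$ with $\sum_j\alpha_j\le\Lambda$ such that*

$$\Big|\sum_j\alpha_j\sin(\omega_js)-\operatorname{sign}(s)\Big|\le\gamma/2\qquad\text{for all integers }s\text{ with }0<|s|<2^\kappa .$$

*Proof.* For $1\le k<2^\kappa$, the sum $\sum_{s=1}^{2^\kappa-1}\sin(\pi ks/2^\kappa)$ equals $\cot(\pi k/2^{\kappa+1})$ if $k$ is odd, and $0$ if $k$ is even. Inverting the discrete sine transform gives, on the stated range,

$$\operatorname{sign}(s)=\sum_{k=1}^{2^\kappa-1}a_k\sin(\pi ks/2^\kappa),\qquad 0\le a_k\le\frac4{\pi k}.$$

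Take $\alpha_j=\kappa2^{\ell_j}a_{k_j}/J$, which lies in $[0,2\kappa/J]$. The independent variables $J\alpha_j\sin(\omega_js)$ lie in $[-2\kappa,2\kappa]$ and have mean $\operatorname{sign}(s)$. By Hoeffding's inequality, a fixed $s$ fails with probability at most $2e^{-J\gamma^2/(32\kappa^2)}$. Both functions are odd, so a union bound over positive $s$ suffices. ∎

*The competitor.* Work on the event of Lemma 7. Take optimal offsets, with $\beta_y$ and $F_y$ from Lemma 5. Let coordinate $y$ of $u_j$ be $\sqrt{\alpha_j}\,e^{i\omega_j\beta_y}$. Then

$$z_{jy}=\sqrt{\alpha_j}\,e^{i\omega_jF_y},\qquad t_{yy'}=\sum_j\alpha_j\sin\big(\omega_j(F_y-F_{y'})\big).$$

So Lemma 6 applies with $R\le L\Lambda$. Every example that $h_b$ classifies correctly is good.

*From mistakes to balanced error.* We may assume $n\ge\max(4,12\ln L)$, since otherwise the claimed bound is trivial. Let $L'=(1-\theta_n)L$ be the number of classes with at least $n$ examples; we may assume $L'\ge1$.

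Run $N=\lfloor L'n/2\rfloor\ge L'n/3$ steps. At each step, draw one of these classes uniformly and use a fresh example from it. If a class runs out, return any classifier. By Chernoff's bound, this has probability at most $Le^{-n/6}\le12/n$. Up to this probability, the run can be coupled with one on i.i.d. examples from the uniform mixture of the $L'$ classes.

In the i.i.d. run, the expected error of the classifier held at a uniform step equals the expected number of mistakes divided by $N$. The competitor's error on the mixture is at most $(L/L')\,\mathrm{OPT}$. Multiply by $L'/L$, and charge error $1$ to each omitted class. This gives

$$\mathbb E\,\mathrm{BER}(\hat h)\le(2+\varepsilon)\mathrm{OPT}+\theta_n+\frac{15R\Lambda\ln(JLD)}{L\varepsilon n}+\frac{13}n . \tag{5}$$

Substituting $R\le L\Lambda$ and $D=1$ proves the first statement.

*Arbitrary per-class functions.* Rank the $L(m+1)$ pairs $(y,l)$ by the value $g_y(l)$, respecting the tie-breaking rule. Let $F_y(l)$ be the rank of $(y,l)$. Take $D=m+1$ and $\psi_{jy}(x)=e_{f_y(x)}$. Let coordinate $(y,l)$ of $u_j$ be $\sqrt{\alpha_j}\,e^{i\omega_jF_y(l)}$. The same argument gives (5) with $R\le L(m+1)\Lambda$.

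*Running time.* Each step exponentiates $J$ matrices of order $LD$ and norm at most $N$. Polynomially many bits suffice, for two reasons.

First, each complex feature may be replaced by a rational approximation of modulus at most $1$, accurate to $\gamma/(4\Lambda)$. This changes $t_{yy'}$ by at most $\gamma/2$, which is the slack left by Lemma 7.

Second, the scores may be computed antisymmetrically to within $\operatorname{tr}(e^H)/N$. The potential then grows by a factor of at most $1+1/N$ per step. This adds at most $1$ to $\ln(JLD)$. ∎

### A.4 Proof of Theorem 3

Let the labels be the $L=2V$ literals. Convert an item $(\ell_1,\dots,\ell_k;\text{bit})$ into an example as follows.

The instance $x$ is the tuple. Its logits are $f_{\ell_i}(x)=2k+1-i$, and all other logits are zero. To choose the label, draw $i\in[k]$ uniformly. If $1<i<k$, the label is $\ell_i$. Otherwise, the label is $\ell_1$ if the bit is even, and $\ell_k$ if it is odd.

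In both models, the bit is independent of any single literal of the tuple, even for a fixed hidden assignment. Hence the label is uniform on $[L]$.

In the null model, the label given $x$ is uniform on the $k$ listed literals. So every classifier has accuracy at most $1/k$.

In the planted model, give offset $k$ to true literals and offset $0$ to false ones. The rule $h_b$ predicts the first true literal in the tuple, or $\ell_1$ if there is none. The truth values of the $k$ literals are uniform and independent.

- For $1<i<k$, the rule predicts $\ell_i$ with probability $2^{-i}$.
- It predicts $\ell_1$ with even parity with probability $1/4+2^{-k}$, and with odd parity with probability $1/4$.
- It predicts $\ell_k$ with probability $2^{-k}$, and the parity is then odd.

Its accuracy is therefore

$$\frac1k\sum_{i=2}^{k-1}2^{-i}+\frac2k\Big(\frac14+(1-\zeta)2^{1-k}\Big)=\frac{1+(1-2\zeta)2^{1-k}}k .$$

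Since $\lambda<c_k$, a small constant $\zeta>0$ ensures that $\lambda\,\mathrm{OPT}$ is below $1-1/k$ by a positive constant.

Let $n=\lfloor L^{k/2-1-\eta}\rfloor$. Convert $2Ln+1$ items, which is fewer than $V^{k/2-\eta/2}$ for large $V$. With probability at least $1-Le^{-n/4}=1-o(1)$, the first $2Ln$ examples include $n$ from every class. Train the method on these, and test it on the last example.

The test succeeds with probability at most $1/k$ in the null model, and at least $1/k+\Omega(1)$ in the planted model. This contradicts the hypothesis. ∎

### A.5 Proof of Theorem 4

**Notation.** Put $Q=LN$. For $q\in\Delta_L$, define

$$p_y=\lfloor Qq_y\rfloor/Q,\qquad a=\operatorname{argmax}_yp_y,\qquad r=\sum_{y\ne a}p_y .$$

Let $\rho_y=p_y/r$, except that $\rho_y=0$ if $y=a$ or $r=0$. All these quantities become functions of $x$ when $q=q_t(x)$.

**The kernel.** For multiples $\alpha,\alpha'\in[0,1]$ of $1/Q$, let

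$$\operatorname{code}(\alpha,\alpha')=\lfloor4Q^2\alpha/(\alpha+\alpha')\rfloor,\qquad\operatorname{code}(0,0)=0 .$$

Distinct fractions with denominators at most $2Q$ differ by at least $1/(4Q^2)$. So the code is strictly increasing in the ratio $\alpha/(\alpha+\alpha')$.

Let $B=O(\log(LmN))$ be the least integer with $2^{B-1}>\max(2m,4Q^2)$. For an integer $0\le s<2^{B-1}$, define the unit vector

$$\chi(s)=B^{-1/2}\sum_{\ell=0}^{B-1}e_{(\ell,\lfloor s/2^\ell\rfloor)} .$$

An initial or final interval of this range is a disjoint union of at most $B$ dyadic intervals. Its indicator therefore equals $\langle\theta,\chi(s)\rangle$ for some $\theta$ with $\|\theta\|\le B$.

Define the concatenations

$$\varphi_{yy'}=\big(\chi(f_y-f_{y'}+m),\ \chi(\operatorname{code}(p_y,p_{y'}))\big),$$

$$\Gamma_y=\frac1{\sqrt5}\Big(\big([\![a=y']\!]\varphi_{yy'}\big)_{y'\in[L]},\ \big(\rho_{y'}\varphi_{yy'}\big)_{y'\in[L]},\ \chi(\operatorname{code}(p_y,r))\Big).$$

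Then $\|\Gamma_y\|\le1$. The vector $\Phi_y=\bigoplus_{j\ge0}2^{-(j+1)/2}\,\Gamma_y^{\otimes j}$ also has norm at most $1$. Using $q=q_t$ at both arguments, set

$$k_{t,y}(x,x')=\langle\Phi_y(x),\Phi_y(x')\rangle=\frac1{2-\langle\Gamma_y(x),\Gamma_y(x')\rangle}.$$

This is computable in time $\mathrm{poly}(L,B)$. Once the vectors $q_s(x_s)$ are stored, evaluating $q_t$ at any point takes $t-1$ steps of (3).

**Step 1: the residuals are small.** Let $(x,Y)\sim\mathbb P^{\rm bal}$ be a fresh example. Define

$$\mathcal E_{t,y}=\mathbb E\big[([\![Y=y]\!]-q_{t,y}(x))\,\Phi_y(x)\big],\qquad\|\mathcal E_t\|^2=\sum_y\|\mathcal E_{t,y}\|^2 .$$

Consider the potential $D_t=\mathbb E\|e_Y-q_t(x)\|^2\in[0,2]$. Projection onto the simplex does not increase the distance to $e_Y$, and $\|G_t(x)\|^2\le2$. Averaging over the independent example $(x_t,y_t)$ gives

$$\mathbb E[D_{t+1}\mid q_t]\le D_t-2N^{-1/2}\|\mathcal E_t\|^2+2/N .$$

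Sum this over $t$. For uniform $t$, we get $\mathbb E\|\mathcal E_t\|^2\le2/\sqrt N$. Rounding each iterate to within $1/N$ inside the simplex adds $O(1/N)$ per step. This keeps the bit-length polynomial, and changes only the constant.

From now on, we fix the returned iterate and drop the index $t$.

**Step 2: one-sided polynomial bounds.** Let $T_d$ be the Chebyshev polynomial of degree $d$, and set

$$K(u)=\left(\frac{1-T_d(1-2u)}{2d^2u}\right)^3 .$$

This polynomial has degree $3d-3$. At $u=\sin^2\vartheta$, it equals $(\sin d\vartheta/(d\sin\vartheta))^6$. Hence

$$K(0)=1,\qquad0\le K(u)\le\min\{1,(d^2u)^{-3}\}\quad\text{on }[0,1].$$

The coefficients of $T_d(1-2u)$ alternate in sign, so their absolute values sum to $T_d(3)\le6^d$. It follows that the absolute coefficients of $K(u)$, and those of $(1-d^2u)K(u)$, sum to at most $6^{3d}$.

Fix $w$, and put $z_y=w_yp_y$ and $\mu=\max_yz_y$. For a strict total order $\succ$ on the labels, define

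$$v_y=[\![y=a\text{ or }y\succ a]\!],\qquad u_y=\sum_{y'\succ y}\rho_{y'},\qquad c_y=[\![z_y>r/d^2]\!].$$

**Lemma 8.**

*(i) For any order, $U_y=v_yK(u_y)$ lies in $[0,1]$ and equals $1$ at the top label. Moreover, $\sum_yz_yU_y\le\mu+3r/(2d^2)$.*

*(ii) Suppose the order sorts the labels by $z$, with top label $\hat y$. Then $V_y=c_yv_y(1-d^2u_y)K(u_y)$ satisfies $-1\le V_y\le[\![y=\hat y]\!]$. Moreover, $\sum_yz_yV_y\ge\mu-r/d^2$.*

*Proof.* If $v_y=1$, then $a$ is not above $y$. Therefore

$$ru_y=\sum_{y'\succ y}p_{y'} . \tag{6}$$

(i) The top label has $v_y=1$ and $u_y=0$, so $U_y=1$ there.

For $s\ge0$, the labels with $v_y=1$ and $u_y\le s$ form an initial segment of the order. Its last label has $z_y\le\mu$. By (6), the other labels in it have total $z$-mass at most $rs$.

Let $S$ be a random variable with $\Pr(S\ge s)=\min\{1,(d^2s)^{-3}\}$, so that $\mathbb ES=3/(2d^2)$. Since $K(u)\le\Pr(S\ge u)$,

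$$\sum_yz_yU_y\le\mathbb E\sum_yz_yv_y[\![u_y\le S]\!]\le\mu+r\,\mathbb ES .$$

(ii) If $c_{\hat y}=0$, then all $V_y$ vanish and $\mu\le r/d^2$, so the claims hold. Otherwise $V_{\hat y}=1$.

Take $y\ne\hat y$ with $c_yv_y=1$. By (6), $ru_y\ge p_{\hat y}\ge z_y>r/d^2$. Hence $r>0$ and $d^2u_y>1$, and so $V_y\le0$.

For $s>1$, we have $(s-1)/s^3\le\Psi(s):=\min\{1/4,s^{-2}\}$. Thus $|V_y|\le\Psi(d^2u_y)$.

Let $y^-$ be the label immediately above $y$. Then $y^-\neq a$, and

$$z_y\le z_{y^-}\le p_{y^-}=r(u_y-u_{y^-}).$$

Since $\Psi$ is non-increasing,

$$z_y|V_y|\le r\int_{u_{y^-}}^{u_y}\Psi(d^2u)\,du .$$

These intervals have disjoint interiors, and $\int_0^\infty\Psi=1$. So the negative terms total at most $r/d^2$. ∎

**Step 3: the bounds have small norm.** For $U$, we use the order given by the scores $F_y(x)$ of Lemma 5. The comparison of $y$ with $y'$ is then a threshold function of $f_y-f_{y'}$.

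For $V$, we use the order given by $w_yp_y(x)$. When $p_y>0$, the comparison of $y$ with $y'$ is a threshold function of $\operatorname{code}(p_y,p_{y'})$. When $p_y=0$, we have $c_y=0$, so the values assigned to these comparisons do not affect $V_y$. The factor $c_y$ is always a threshold function of $\operatorname{code}(p_y,r)$.

Consequently, within $U_y$ and $V_y$, each of $v_y$, $u_y$ and $c_y$ can be written as a linear form in $\Gamma_y$. These forms have norm at most $\sqrt{5L}\,B$, and their coefficients do not depend on $x$.

A product of $j$ such forms is a linear form in $\Phi_y$ of norm at most $\sqrt2\,(\sqrt{10L}\,B)^j$. Each monomial of $U_y$ or $V_y$ has at most $3d$ factors. So $w_yU_y$ and $w_yV_y$ are linear forms in $\Phi_y$ of norm at most $\sqrt2\,(19\sqrt L\,B)^{3d}$.

Let $W_y$ denote either of these two families. Apply Cauchy–Schwarz, and then use $|W_y|\le1$ and $\|q-p\|_1\le1/N$. This gives

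$$\Big|\,\mathbb E\,W_Y(x)-\mathbb E\sum_yp_y(x)W_y(x)\Big|\le\xi:=(19LB)^{3d}\|\mathcal E\|+1/N . \tag{7}$$

The bound $\xi$ is the same for all $w$ and $b$.

**Step 4: conclusion.** Write $\mathrm{Acc}_w(h)=\mathbb E\big[w_Y[\![h(x)=Y]\!]\big]=\mathbb Ew_Y-\mathrm{Err}_w(h)$. Lemma 8 and (7) give

$$\mathrm{Acc}_w(h_b)\le\mathbb E\mu+\frac{3\,\mathbb Er}{2d^2}+\xi,\qquad\mathrm{Acc}_w(\hat h_w)\ge\mathbb E\mu-\frac{\mathbb Er}{d^2}-\xi . \tag{8}$$

For $w=\mathbf 1$, we have $\mu\le1-r$. The first inequality, applied to optimal offsets, then gives

$$\Big(1-\frac3{2d^2}\Big)\mathbb Er\le\mathrm{OPT}+\xi .$$

Since $d\ge2$, it follows that $\mathbb Er\le\frac85(\mathrm{OPT}+\xi)$. Subtracting the two inequalities in (8) yields, for every $w$,

$$\mathrm{Err}_w(\hat h_w)\le\mathrm{OPT}_w+\frac{5\,\mathbb Er}{2d^2}+2\xi\le\mathrm{OPT}_w+\frac4{d^2}\,\mathrm{OPT}+3\xi .$$

Set $\xi_d=3\xi$. Step 1 gives the stated bound on its expectation.

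For the final claim, take $d=\lceil2/\sqrt\varepsilon\rceil$ and use $(\ln N)^{3d}\le(24d)^{3d}N^{1/8}$. ∎
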